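# Optimal Distributed Decision-Making without Communication: Three Players, and Many Players with Linear Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ players receives an independent input, uniform on $[0,1]$, and places it in one of two bins of capacity $\delta$ without communicating. The players *win* if neither bin overflows. Georgiades, Mavronicolas and Spirakis (FCT 1999) studied oblivious algorithms and common-threshold algorithms for this problem. We optimize over *all* algorithms.

For $n=3$ and $\delta=1$ we prove the conjecture of Papadimitriou and Yannakakis: the common threshold $1-1/\sqrt7$ is optimal, with winning probability $1/6+1/\sqrt7$. For $\delta=cn$, with $0<c<1/2$ fixed and $n$ sufficiently large, we find an exactly optimal algorithm. There is a phase transition at a constant $c^*\approx0.094$. Below it, every optimal algorithm is a common-threshold algorithm. Above it, it is optimal to ignore the inputs and split the players evenly between the bins. For $\delta=o(n)$ we determine the optimal winning probability up to a factor $1+o(1)$.

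## 1 Introduction

A *distributed optimization problem* asks several agents to optimize a common objective when each sees only part of the input. Papadimitriou and Yannakakis [8] used such problems to measure the value of information; competitive versions were studied by Deng and Papadimitriou [4] and by Irani and Rabani [6]. The example of [8] has three players, uniform inputs and two bins of capacity one. For the case of no communication, they conjectured that the players should all compare their inputs with the threshold $1-1/\sqrt7$ (see [5, Section 4.2]).

Georgiades, Mavronicolas and Spirakis [5] extended the problem to $n$ players and capacity $\delta$, and gave inclusion-exclusion formulas for the winning probability. Their main theorem [5, Theorem 2] asserts that fair coins are optimal among *oblivious* algorithms, which ignore the inputs. They also derived a stationarity equation for a threshold shared by all players, and solved it for $(n,\delta)=(3,1)$ and $(4,4/3)$. The first solution is the conjectured threshold. This calculation does not compare it with unequal thresholds or with rules that are not thresholds, and we know of no later work that does.

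In this work each player may use any measurable, possibly randomized, rule.

We begin with oblivious algorithms, where the theorem of [5] needs a correction. Fair coins are a stationary point, but the maximum is attained by the *balanced split*, which sends $\lfloor n/2\rfloor$ designated players to one bin and the rest to the other (Theorem 1). For $n=2$ and $\delta=1$, the coins win with probability $3/4$ and the split always wins. For $n=4$ and $\delta=4/3$, the split wins with probability $49/81\approx0.605$, against about $0.429$ for the threshold of [5].

We next prove the conjecture of Papadimitriou and Yannakakis (Theorem 2). The proof extracts two integral identities from the optimality conditions, in the manner of Pohozaev identities, and closes with a quadratic inequality.

Our main result concerns many players (Theorem 3). Suppose that $\eta n\le\delta\le(1/2-\eta)n$ and that $n$ is sufficiently large in terms of $\eta>0$. Then either the balanced split or a common threshold is *exactly* optimal, and the change from one to the other occurs at $\delta/n\to c^*\approx0.094$. In particular, on the scale $\delta=n/3$ of the examples in [5], looking at the inputs helps three players but is worthless for all large $n$.

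The proof uses player-by-player optimality from team theory [10], exponential tilting as in Bahadur and Ranga Rao [2], and Nummelin splitting as used by Bally, Caramellino and Poly [1]. A sharp moment inequality (Proposition 1) identifies the two phases. Estimates on the interaction between pairs of players then turn approximate optimality into exact optimality.

We give no numerical bound on how large $n$ must be. For $\delta=o(n)$ our result is only asymptotic, and we do not treat $\delta/n\to1/2$. Once $\delta\ge\lceil n/2\rceil$, the split always wins.

## 2 Framework and Preliminaries

### 2.1 Model and Problem Definition

The inputs $x_1,\dots,x_n$ are independent and uniform on $[0,1]$. An *algorithm* $\mathcal A$ consists of measurable *rules* $a_i:[0,1]\to[0,1]$. Player $i$ chooses bin 1 with probability $a_i(x_i)$ and bin 0 otherwise. We identify rules that agree almost everywhere. The *load vector* $S=(S_0,S_1)$ lists the total input in each bin, and the *winning probability* is
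$$W(\mathcal A)=\Pr(S_0\le\delta\text{ and }S_1\le\delta).$$
Its maximum is denoted $\mathrm{OPT}$. The maximum is attained because $W$ is weak-$*$ continuous in the rules. Since $W$ is affine in each rule, some optimal algorithm is deterministic.

An algorithm is *oblivious* if each rule is constant. It is a *common-threshold algorithm* if $a_i=\mathbf 1_{(t,1]}$ for all $i$; the best winning probability of such an algorithm is denoted $\mathrm{THR}$. A player is *fixed* if $a_i\equiv0$ or $a_i\equiv1$. An algorithm is *nearly fixed* if every rule is identically 0 or identically 1 on $(1/n,1]$.

Let $F_k$ be the distribution function of a sum of $k$ inputs, so that $F_k(t)=\frac1{k!}\sum_l(-1)^l\binom kl(t-l)_+^k$ for $k\ge1$. The balanced split wins with probability
$$\mathrm{SPLIT}=F_{\lfloor n/2\rfloor}(\delta)\,F_{\lceil n/2\rceil}(\delta).$$

The *tilt* by $\alpha\in\mathbb R^2$ reweights the probability measure in proportion to $e^{\alpha_0S_0+\alpha_1S_1}$. It keeps the players independent. Throughout, $\varepsilon$ stands for a quantity of size $e^{-\Omega(n)}$.

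### 2.2 Analytic Preliminaries

For $0\le\theta<\infty$, let $X$ have density $f$ proportional to $e^{-\theta x}$ on $[0,1]$. For $\theta=\infty$, let $X$ be exponential with mean 1. Write $\mu$ and $\sigma^2$ for the mean and variance, and put $\kappa=\max_x xf(x)$. Define $t_0$ and $R$ by
$$\mathbb E[X;X\le t_0]=\mu/2,\qquad R=\mathbb E[X^2\operatorname{sign}(X-t_0)]=\min_t\mathbb E[X|X-t|].$$
A *moment pair* is a pair $(p,r)=(\mathbb E[s(X)X],\mathbb E[s(X)X^2])$ with $|s|\le1$.

**Proposition 1.** *If $(p,r)$ is a random moment pair with $\mathbb Ep=0$, then*
$$\mathbb Ep^2+(\mathbb Er)^2/\sigma^2\le\max\{\mu^2,R^2/\sigma^2\}.$$
*Equality requires one of the following:*

- **(S)** *$|p|=\mu$ almost surely, $\mathbb Er=0$, and $R\le\mu\sigma$;*
- **(T)** *$p=0$ almost surely, and $|\mathbb Er|=R\ge\mu\sigma$.*

*Moreover, there is $\theta^*\in(4,\infty)$ such that $R-\mu\sigma$ has the sign of $\theta-\theta^*$. For $\theta\ge\theta^*$ we have $2\kappa\sigma^2<R$.*

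*Proof.* We may assume $\mathbb Er\ge0$. Put
$$y=\mathbb Ep^2/\mu^2,\qquad b=\mathbb Er/(\mu\sigma),\qquad \rho=\max\{1,R/(\mu\sigma)\}.$$
We must show that $y+b^2\le\rho^2$. Let $X^*$ have density $xf(x)/\mu$. Its mean is $m=\mu+\sigma^2/\mu$, and
$$r-mp=\mu\operatorname{Cov}(s(X^*),X^*),\qquad \mathbb Es(X^*)=p/\mu. \tag{1}$$
By Cauchy–Schwarz, $b^2\le(1-y)\operatorname{Var}(X^*)/\sigma^2$. This settles $y=1$, which can give equality only in case (S).

*The range $\theta\le2$.* It suffices to show $\operatorname{Var}X^*<\sigma^2$; taking $p=0$ then also gives $R<\mu\sigma$. If $k_3$ is the third cumulant of $X$, then $\operatorname{Var}X^*-\sigma^2=(k_3\mu-\sigma^4)/\mu^2$. We have
$$\mu=\frac1\theta-\frac1{e^\theta-1},\qquad \sigma^2=-\frac{d\mu}{d\theta},\qquad k_3=\frac{d^2\mu}{d\theta^2}.$$
Here $\theta\mu\le0.69$. The Bernoulli series alternate with decreasing terms, so
$$k_3\mu\le0.69\Big(\frac1{120}-\frac{\theta^2}{1512}+\frac{\theta^4}{28800}\Big)<\Big(\frac1{12}-\frac{\theta^2}{240}\Big)^2\le\sigma^4.$$
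For the middle inequality, the difference of the two sides decreases in $\theta^2$ and is positive at $\theta=2$.

*The range $\theta\ge2$.* The statement is scale invariant, so rescale to $f(x)=e^{-x}/Z$ on $[0,\theta]$, where $Z=1-e^{-\theta}$. Then
$$\kappa=\frac1{eZ},\qquad Z\mu=1-(1+\theta)e^{-\theta},\qquad \sigma^2=1-\frac{\theta^2e^{-\theta}}{Z^2}.$$

Both $X/\mu$ and $X^*/m$ increase with $\theta$ in the convex order. Indeed, for two values of $\theta$ the means agree and the difference of the densities has sign pattern $+,-,+$, which is the cut criterion of [7]. Hence $\sigma/\mu$ increases with $\theta$. Evaluating at $\theta=2$ and $\theta=\infty$ gives $0.76\le\sigma/\mu\le1$, so
$$m/\sigma=\mu/\sigma+\sigma/\mu\le2.076. \tag{2}$$
We also have $\sigma\le Z\mu$, that is,
$$\kappa\sigma/\mu\le1/e. \tag{3}$$
Since $Z^{-2}\ge1+2e^{-\theta}$, this follows from $\theta^2-2\theta-2+(3\theta^2+2\theta+1)e^{-\theta}\ge0$. That function is positive at 2, and its derivative is at least $2-12e^{-2}>0$.

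Suppose first that $y\le0.777$. For given $p$, the largest $r$ comes from a function $s=\operatorname{sign}(x-t)$. Along these functions $dr/dp=t$ and $d^2r/dp^2=-1/(2tf(t))$. Thus $r\le R+t_0p-p^2/(4\kappa)$, and (3) gives $b\le\rho-ey/4$. Therefore
$$y+b^2\le\rho^2+y\,(1-e/2+e^2y/16).$$
The bracket is negative. Equality forces $y=0$ and $b=\rho$, which is case (T).

Suppose next that $0.777<y<1$. Write $p/\mu=2q-1$ and $q=(1+t)e^{-t}$. The convex order comparison with $\theta=\infty$, where $X^*$ has density $xe^{-x}$, bounds the covariance in (1) by $mt^2e^{-t}$. We claim that
$$t^2e^{-t}\le0.7\,\big(4q(1-q)\big)^{3/4}. \tag{4}$$
Since $4q(1-q)=1-p^2/\mu^2$, Jensen's inequality and (2) then give $b\le1.454(1-y)^{3/4}$. As $1.454^4\cdot0.223<1$, we obtain $b^2<1-y$, as required.

To prove (4), put $N(t)=t^8e^{-t}/(1+t)^3$. It suffices to show $N(t)/(1-q)^3\le15.3$. For $t\ge4.5$ this follows from $N(t)\le N(2+2\sqrt3)<12.5$ and $(1-q)^3>0.82$. On $(0,4.5]$ the quotient increases, because its derivative has the sign of
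$$(8+4t-t^2)\frac{e^t-1-t}{t^2}-3(1+t)\ \ge\ 1+\frac t3+\frac{t^2}2+\frac{t^3}{15}+\frac{t^4}{360}-\frac{t^5}{360}-\frac{t^6}{720}.$$
The right side is positive at $4.5$, and it is decreasing after division by $t^5$.

*The sign of $R-\mu\sigma$.* Write $R/(\mu\sigma)=(m/\sigma)\min_t\mathbb E|X^*/m-t|$. The minimum increases with $\theta$ by the convex order. At $\theta=4$ it is at most $\mathbb E|X^*-1.5|/m<0.48$. By (2), $R<\mu\sigma$ for $2\le\theta\le4$.

For $\theta\ge4$, differentiation gives
$$\frac{d}{d\theta}\log\frac{R^2}{\mu^2\sigma^2}=f(\theta)\Big[\frac{2\theta(\theta-t_0)}R+1-\frac{2\theta}\mu-\frac{(\theta-\mu)^2}{\sigma^2}\Big].$$
In this range $0.9\le\sigma/\mu\le1$, $t_0/\mu\le1.68/0.925<1.82$, and $l=\theta/\mu\ge4$. Wherever $R=\mu\sigma$, the bracket multiplied by $\sigma/\mu$ is at least
$$2l(l-1.82)-(2l-1)-(l-1)^2/0.9>0.$$
So every crossing is upward. At $\theta=\infty$ we have $R=1.051\ldots>1=\mu\sigma$, and hence there is exactly one crossing $\theta^*$. Finally, $R\ge\mu\sigma$ and (3) give $2\kappa\sigma^2/R\le2/e<1$. ∎

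Define
$$c^*=\frac12\Big(\frac1{\theta^*}-\frac1{e^{\theta^*}-1}\Big).$$
Numerically, $\theta^*\approx5.18$ and $c^*\approx0.094$.

### 2.3 A Probabilistic Lemma

Arbitrary rules can produce rough load distributions. The next lemma confines the roughness to an exponentially small part. Let $\Phi_\Sigma$ and $\phi_\Sigma$ be the distribution function and density of a centered Gaussian vector with covariance $\Sigma$.

**Lemma 1.** *For each $n$, let $S$ be a sum of between $n-2$ and $n$ independent random vectors. Assume that each lies on the two positive coordinate half-axes, with density $O(1)$ on each and fourth moment $O(1)$. Assume also that $\mathbb ES_0,\mathbb ES_1=\Omega(n)$. Then $\Sigma=\operatorname{Cov}(S)/n$ has eigenvalues $\Theta(1)$, and the law of $S$ is a sum $\nu^\flat+\nu^\sharp$ of nonnegative measures with the following properties.*

**(a)** *If $F^\flat$ is the distribution function of $\nu^\flat$, then $F^\flat(\mathbb ES+\sqrt n\,u)-\Phi_\Sigma(u)$ and its partial derivatives of order at most four tend to zero uniformly in $u$.*

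**(b)** *Let $\delta\to\infty$. Let each of $\psi_0,\psi_1$ have the form $e^{-\beta u}\mathbf 1_{u\ge0}$ or $e^{\beta u}\mathbf 1_{u<0}$, with $0\le\beta=O(1)$. On $[0,2]^2$, the function*
$$H^\sharp(z)=\int\psi_0(\delta-z_0-u_0)\,\psi_1(\delta-z_1-u_1)\,\nu^\sharp(du)$$
*is $O(\varepsilon)$ and has Lipschitz constant $O(\varepsilon)$.*

**(c)** *If $S$ comes from a nearly fixed algorithm under a bounded tilt, the decomposition can be chosen so that $\nabla H^\sharp$ also has Lipschitz constant $O(\varepsilon)$.*

*Proof.* We use the local limit theorem for bounded densities (see [3]): the density of the standardized sum of $K$ independent variables, with values in $[0,C]$ and densities at most $C$, tends uniformly to the normal density as $K\to\infty$, at a rate depending only on $C$.

For each axis, $\Omega(n)$ summands put mass $\Omega(1)$ on a fixed bounded part of that axis. Choose disjoint such families for the two axes, and divide them into blocks of a large constant size. By the theorem just quoted, the law of each block sum dominates a constant multiple of the uniform law on a segment of length $1/2$ along its axis. Take this constant to be at most $1/2$. Generate the block sum by tossing a coin that selects either the uniform law or the residual law.

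Except with probability $O(\varepsilon)$, each axis receives at least $N=\Omega(n)$ uniform terms. Let $\nu^\sharp$ be the contribution of the exceptional coin outcomes. On the other outcomes, $S$ contains as an independent summand a vector whose coordinates are independent sums of $N$ uniform variables. This gives the lower bound on $\Sigma$. By Fourier inversion, it also bounds the derivatives of $F^\flat$ of order $k\le5$ by $O(n^{-k/2})$.

Lyapunov's central limit theorem gives the uniform convergence in (a). The convergence of the derivatives follows by interpolation with the bounded fifth derivatives.

Given the coins, $S_b$ is a sum of at most $n$ independent variables, each with density $O(1)$ apart from an atom at zero. So the marginals of $\nu^\sharp$ have density $O(n\varepsilon)$ apart from an atom at zero. Each $\psi_b$ has variation at most 2 and has bounded derivatives near $\delta$. This proves (b).

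For (c), take single players as blocks and use the segment $[1/2,1]$. Condition on the coins, on which inputs are at most $1/n$, and on the values and bins of those inputs. The two loads become independent. Each is either at most 2, or contains two independent summands whose densities have variation $O(1)$. In the latter case its density has Lipschitz constant $O(1)$. Thus $H^\sharp$ is a mixture, of total weight $O(\varepsilon)$, of products of functions with bounded first and second derivatives. ∎

## 3 Oblivious Algorithms

**Theorem 1.** *For all $n$ and $\delta>0$, the sequence $k\mapsto F_k(\delta)$ is log-concave, and the balanced split is optimal among oblivious algorithms.*

*Proof.* Each $F_k$ is a log-concave function, since convolution preserves log-concavity [9]. Hence
$$\frac{F_{k+1}(t)}{F_k(t)}=\int_0^1\frac{F_k(t-x)}{F_k(t)}\,dx$$
is nondecreasing in $t>0$. It follows that $F_{k+1}(\delta-x)F_k(\delta)\le F_k(\delta-x)F_{k+1}(\delta)$. Integrating over $x\in[0,1]$ gives $F_{k+2}(\delta)F_k(\delta)\le F_{k+1}(\delta)^2$.

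The winning probability of an oblivious algorithm is an average of the numbers $F_k(\delta)F_{n-k}(\delta)$. By log-concavity, these are largest at $k=\lfloor n/2\rfloor$. ∎

## 4 Non-oblivious Algorithms for Three Players

In this section $n=3$ and $\delta=1$.

### 4.1 The Winning Probability

For a deterministic algorithm, put $s_i(u)=2a_i(1-u)-1\in\{-1,1\}$, and define
$$K_d=\sum_{i<j}\iint_{u,v\ge0,\ u+v<1}(u+v)^d\,s_i(u)s_j(v)\,du\,dv\qquad(d=0,1).$$

**Lemma 2.** *We have $W=5/12-K_1/4$ and $K_0\ge-1/2$.*

*Proof.* The players always win if the inputs sum to at most 1, which has probability $1/6$. Otherwise they win exactly when some pair $i,j$ with $x_i+x_j\le1$ shares a bin and the third player $k$ takes the other bin. The indicator of this allocation is $(1+s_is_j-s_is_k-s_js_k)/4$, and the region $x_i+x_j\le1<x_i+x_j+x_k$ has volume $1/3$.

The constant terms therefore total $5/12$. After integrating out $x_3$, the coefficient of $s_1s_2/4$ is
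$$(x_1+x_2)\mathbf 1_{x_1+x_2\le1}-\min(x_1,1-x_2)-\min(x_2,1-x_1)=-(2-x_1-x_2)\mathbf 1_{x_1+x_2>1}.$$
This proves the formula for $W$.

Now take $(u_1,u_2,u_3)$ uniform on the simplex $u_1+u_2+u_3=1$. Each pair is uniform on the triangle $u+v<1$, so $2K_0=\mathbb E\sum_{i<j}s_i(u_i)s_j(u_j)\ge-1$. ∎

### 4.2 The Optimal Algorithm

**Theorem 2.** *For $n=3$ and $\delta=1$ we have $\mathrm{OPT}=1/6+1/\sqrt7$. Up to exchanging the bins, the only optimal deterministic algorithm is the common threshold $1-1/\sqrt7$.*

*Proof.* The common threshold $1-t$, for $t\le1/2$, has $K_1=1-6t+14t^3$. At $t=1/\sqrt7$ it wins with probability $1/6+1/\sqrt7$. Take an optimal deterministic algorithm and write $W=1/6+w$. Then $K_1=1-4w$ and $w\ge1/\sqrt7$.

*Two identities.* Put
$$E_i(u)=\sum_{j\ne i}\int_0^{1-u}(u+v)s_j(v)\,dv.$$
This function is Lipschitz and vanishes at 1. Optimality gives $s_iE_i=-|E_i|$ almost everywhere. Since $E_i'=0$ almost everywhere on $\{E_i=0\}$, we also have $|E_i|'=-s_iE_i'$ almost everywhere. Thus
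$$\sum_i|E_i|'(u)=\sum_{i\ne j}s_i(u)\Big(s_j(1-u)-\int_0^{1-u}s_j\Big).$$
Let $C=\sum_{i<j}\int_0^1s_i(u)s_j(1-u)\,du$, and note that $\sum_i\int|E_i|=-2K_1$. Integrating the display against $u$ gives $2K_1=C-K_1$. Integrating it against 1 gives $-\sum_i|E_i(0)|=2C-2K_0$. Therefore
$$C=3K_1,\qquad \sum_i|E_i(0)|=2K_0-6K_1\ge24w-7>2. \tag{5}$$

*Locating the rules.* We have $E_i(0)=m_j+m_k$, where $m_j=\int_0^1vs_j(v)\,dv\in[-1/2,1/2]$. If the three numbers $E_i(0)$ did not share a sign, their absolute values would sum to at most 1. Exchanging the bins if necessary, we may therefore assume that all are negative. Put
$$U_i=\{s_i=1\},\qquad \alpha_i=|U_i|,\qquad \alpha=\sum_i\alpha_i,\qquad p=\sum_i\int_{U_i}u\,du.$$
Then $\sum_i|E_i(0)|=3-4p$, and (5) gives $p<0.233$. Since $\sum_i\alpha_i^2\le2p$, we get $\alpha_j+\alpha_k<1$ and $\tau:=\alpha/3<0.4$.

Now
$$E_i(u)=2\sum_{j\ne i}\int_{U_j\cap[0,1-u]}(u+v)\,dv-(1-u^2).$$
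For $u\le0.23$ this is at most $2u+2p+u^2-1<0$. Hence every $U_i$ contains $[0,0.23]$. It follows that $E_i(u)\ge0.92u+0.1058+u^2-1>0$ for $0.6\le u\le0.77$, and that $E_i(u)=1-u^2>0$ for $0.77<u<1$. Hence every $U_i$ is contained in $[0,0.6]$.

*The final inequality.* Let
$$q=\sum_{i<j}|U_i\cap(1-U_j)|,\qquad Y=\sum_{i<j}|\{(u,v)\in U_i\times U_j:u+v<1\}|.$$
Substituting $s_i=2\cdot\mathbf 1_{U_i}-1$ gives $C=3-4\alpha+4q$ and $K_0=3/2-4\alpha+4p+4Y$. The identities in (5) become
$$\alpha=3w+q,\qquad 12p+8Y=6+8q. \tag{6}$$

Put $\xi_i=|U_i\cap(\tau,1]|$, $\zeta_i=\alpha_i-\xi_i$ and $\xi=\sum_i\xi_i$. Two points of $[0,0.6]$ with sum at least 1 both exceed $\tau$. Hence
$$Y\ge\sum_{i<j}(\alpha_i\alpha_j-\xi_i\xi_j),\qquad p\ge\sum_i\Big(\frac{\zeta_i^2}2+\tau\xi_i+\frac{\xi_i^2}2\Big).$$
Combining these bounds and applying Cauchy–Schwarz,
$$
\begin{aligned}
12p+8Y&\ge4\alpha^2+4\alpha\xi-4\xi^2+2\sum_i(\zeta_i-2\xi_i)^2-2\sum_i\xi_i^2\\
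&\ge4\alpha^2+4\alpha\xi-6\xi^2+\tfrac23(\alpha-3\xi)^2=\tfrac{14}3\alpha^2.
\end{aligned}
$$
By (6), $6+8q\ge42w^2+28wq$. Since $28w>8$, we conclude that $w=1/\sqrt7$ and $q=0$, and that equality holds throughout.

Equality means that at most one $\xi_i$, say $\xi_1$, is nonzero, and that $\zeta_i-2\xi_i=\tau-\xi_1$ for all $i$. Then $\zeta_1=\tau+\xi_1$. But $\zeta_1\le\tau$, so $\xi_1=0$. Hence $U_i=[0,\tau]=[0,w]$ for all $i$. ∎

## 5 Non-oblivious Algorithms for Many Players

### 5.1 Optimality Conditions

For the load vector of a set of players, put $G(z)=\Pr(S_0+z_0\le\delta,\ S_1+z_1\le\delta)$. Write $G_i$ when only player $i$ is omitted, and $G_{ij}$ when $i$ and $j$ are omitted. Define the *advantage* of bin 1 and the *interaction* of two players by
$$
\begin{aligned}
h_i(x)&=G_i(0,x)-G_i(x,0),\\
J_{ij}(x,y)&=G_{ij}(x,y)+G_{ij}(y,x)-G_{ij}(x+y,0)-G_{ij}(0,x+y).
\end{aligned}
$$
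Adding a function $d$ to $a_i$ adds $\int h_id$ to $W$. So in an optimal algorithm, $a_i=1$ where $h_i>0$ and $a_i=0$ where $h_i<0$.

Adding $d$ to $a_j$, for $j\ne i$, subtracts $\int J_{ij}(x,y)d(y)\,dy$ from $h_i(x)$. In particular,
$$h_i(x)-h_j(x)=\int_0^1J_{ij}(x,y)\,(a_i-a_j)(y)\,dy. \tag{7}$$
If $\Delta^b_x$ is the forward difference with step $x$ in coordinate $b$, then
$$J_{ij}(x,y)=(\Delta^0_x\Delta^1_y+\Delta^0_y\Delta^1_x-\Delta^0_x\Delta^0_y-\Delta^1_x\Delta^1_y)\,G_{ij}(0). \tag{8}$$

Put $\|d\|=\int_0^1x|d(x)|\,dx$. Call $\mathcal A'$ a *neighbor* of $\mathcal A$ if $\sum_i\|a_i'-a_i\|\le2$. Under a bounded tilt, passing to a neighbor and omitting up to two players changes the mean and covariance of $S$, and the logarithm of the normalizing constant, by $O(1)$.

The next lemma converts estimates into an exact result. Here and below, estimates are uniform over players, neighbors and $x,y\in(0,1]$.

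**Lemma 3.** *Let $\mathcal A=\mathcal A_n$ be optimal. Assume that for some $\gamma=\gamma_n>0$:*

1. *Every neighbor satisfies $J_{ij}(x,y)=\gamma\big(\Theta(xy)+O(\varepsilon\min(x,y))\big)$, where $\Theta(xy)$ is positive. The second term is absent if the neighbor is nearly fixed.*
2. *Every non-fixed player of $\mathcal A$ satisfies $h_i(x)=o(\gamma x)$.*

*Then $W(\mathcal A)=\mathrm{SPLIT}$ for all large $n$.*

*Proof.* If all players are fixed, apply Theorem 1. Otherwise let $j$ be non-fixed. By exchanging the bins we may assume $\|a_j\|\ge1/4$. Let $N$ be the set of the other non-fixed players, and put $U=\sum_{i\in N}\|1-a_i\|$.

We claim that $U=o(1)$. Suppose that $U\ge u$ along a subsequence, where $u>0$ is a constant that we may take as small as we like. Add $(u/U)(1-a_i)$ to $a_i$ for each $i\in N$, one player at a time. By the hypotheses, this lowers $W$ by at most $\gamma(O(u^2)+o(1))$. Afterwards $h_j(x)\le-\gamma x(\Omega(u)-o(1))$. Replacing $a_j$ by 0 therefore raises $W$ by $\gamma(\Omega(u)-o(1))$. For small $u$ the net change is positive, a contradiction.

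Now replace $a_i$ by 1 for all $i\in N$. The players other than $j$ are then fixed, say $k$ in bin 0 and $l$ in bin 1. The advantage of $j$ becomes
$$h^{k,l}(x)=F_k(\delta)F_l(\delta-x)-F_k(\delta-x)F_l(\delta).$$
It is still $o(\gamma x)$, because $U=o(1)$.

Suppose $l>k$. Let one of the $l$ players toss a fair coin instead. By hypothesis 1 the advantage of $j$ rises by $\Omega(\gamma x)$, so it becomes positive. But it now equals $(h^{k,l}+h^{k+1,l-1})/2$. This vanishes if $l=k+1$. If $l\ge k+2$, its integral is nonpositive, since Theorem 1 gives
$$\int_0^1h^{k,l}=F_k(\delta)F_{l+1}(\delta)-F_{k+1}(\delta)F_l(\delta)\le0\qquad\text{whenever }l\ge k.$$
Both cases are contradictory. The case $l<k$ is symmetric. Hence $k=l$, and $h^{k,k}=0$.

If $N$ is empty, the rule of $j$ does not affect $W$, so $W(\mathcal A)=\mathrm{SPLIT}$.

Suppose $N$ is nonempty, and let $i$ be any non-fixed player. Replacing the rules of all other non-fixed players by 1 turns $h_i$ into $h^{k,k}=0$. Making these replacements one at a time gives
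$$h_i(x)=\sum_{i'}\int_0^1J_{ii'}(x,y)\,(1-a_{i'}(y))\,dy.$$
The sum is over the other non-fixed players, and each interaction is evaluated at a neighbor.

For $x>1/n$ these interactions are positive, so $a_i=1$ on $(1/n,1]$. As this holds for every non-fixed $i$, all the intermediate neighbors are nearly fixed. The interactions are therefore positive for all $x,y>0$. Thus $h_i>0$ and $a_i\equiv1$, a contradiction. ∎

### 5.2 The Optimal Algorithm

For $0<c<1/4$, let $\theta(c)$ be the parameter of Section 2.2 for which $\mu=2c$. Put $\theta(0)=\infty$. Thus $\theta(c^*)=\theta^*$. For $0\le c<c^*$, define
$$\rho(c)=\frac{\sigma^2}{\sqrt{\sigma^4+\mu^2\sigma^2-R^2}}\qquad\text{at }\theta=\theta(c).$$
By Proposition 1, $\rho(c)>1$.

**Theorem 3.** *Let $\delta=\delta(n)>0$ satisfy $\delta/n\to c\in[0,1/2)$.*

1. *If $c>c^*$, then $\mathrm{OPT}=\mathrm{SPLIT}$ for all large $n$.*
2. *If $0<c<c^*$, then for all large $n$ every optimal algorithm is, up to exchanging the bins, a common-threshold algorithm. Its threshold tends to the value of $t_0$ at $\theta(c)$, and $\mathrm{OPT}/\mathrm{SPLIT}\to\rho(c)$.*
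3. *If $c=c^*$, then $\mathrm{OPT}=\max\{\mathrm{SPLIT},\mathrm{THR}\}$ for all large $n$.*
4. *If $c=0$, then $\mathrm{OPT}/\mathrm{THR}\to1$ and $\mathrm{OPT}/\mathrm{SPLIT}\to\rho(0)\approx1.058$.*

*Consequently, for every $\eta>0$ there is $n_0$ such that $\mathrm{OPT}=\max\{\mathrm{SPLIT},\mathrm{THR}\}$ whenever $n\ge n_0$ and $\eta n\le\delta\le(1/2-\eta)n$.*

The last assertion follows from the others by compactness. For the others, it suffices to show that every subsequence has a further subsequence along which they hold. So we pass to subsequences freely, and assume that
$$(\delta-n/4)/\sqrt n\to\zeta\in[-\infty,\infty].$$
Section 5.3 treats $\zeta<\infty$, and Section 5.4 treats $\zeta=\infty$.

### 5.3 Small and Central Capacities

Assume for now that $c>0$. If $\zeta$ is finite, put $\theta=0$. If $\zeta=-\infty$, choose $\theta=\theta_n$ so that the density $f\propto e^{-\theta x}$ on $[0,1]$ has mean $2\delta/n$. In that case $\theta=O(1)$ and $\theta\sqrt n\to\infty$. The constants $\mu,\sigma,R,t_0,\kappa$ refer to the limit of $\theta_n$.

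We work under the tilt $(-\theta,-\theta)$, which gives the inputs density $f$. Put $M=\int_0^1e^{-\theta x}dx$ and $\psi(u)=e^{-\theta u}\mathbf 1_{u\ge0}$. For any $n'$ players,
$$G(z)=M^{n'}e^{\theta(2\delta-z_0-z_1)}H(z),\qquad H(z)=\mathbb E\big[\psi(\delta-z_0-S_0)\,\psi(\delta-z_1-S_1)\big]. \tag{9}$$
Maximizing $W$ is thus the same as maximizing $H(0)$ for all $n$ players.

**Step 1: the limiting problem.** Take any sequence of algorithms, and put $T=S_0+S_1$ and $D=S_1-S_0$.

Suppose that $|\mathbb ED|=\Omega(n)$. Fourth moments then give $H(0)\le\Pr(|D|\le2\delta-T)=O(n^{-2})$. We shall see that the split has $H(0)=\Omega(1/n)$. So we may assume $\mathbb ED=o(n)$, and Lemma 1 applies.

Let $(p_i,r_i)$ be the moment pair of $2a_i-1$. We may assume that the empirical distribution of these pairs converges to the law of a random moment pair $(p,r)$, which has $\mathbb Ep=0$. We may also assume $\mathbb ED/\sqrt n\to d\in[-\infty,\infty]$. Then
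$$\frac{\operatorname{Var}T}n\to\sigma^2,\qquad \frac{\operatorname{Var}D}n\to\sigma^2+\mu^2-\mathbb Ep^2,\qquad \frac{\operatorname{Cov}(T,D)}n\to\mathbb Er.$$
In the Gaussian limit, the conditional variance of $D/\sqrt n$ given $T$ is
$$v=\sigma^2+\mu^2-\mathbb Ep^2-(\mathbb Er)^2/\sigma^2>0.$$

Let $\zeta=-\infty$. The function $\theta\psi$ is a probability density of width $1/\theta=o(\sqrt n)$, and $\mathbb ET=2\delta$. Lemma 1 gives
$$\theta^2nH(0)\to\frac{e^{-d^2/(2v)}}{\pi\sigma\sqrt v}. \tag{10}$$
The split has $d=0$ and $v=\sigma^2$. The common threshold chosen so that $\mathbb ED=0$ has $d=0$ and $v=\sigma^2+\mu^2-R^2/\sigma^2$. By Proposition 1, the smaller of these two variances is the least possible. Hence an optimal algorithm has $d=0$ and satisfies (S) or (T). Condition (S) holds if $c>c^*$, and (T) holds if $c<c^*$. In the latter case, (10) gives $\mathrm{OPT}/\mathrm{SPLIT}\to\rho(c)$ and $\mathrm{OPT}/\mathrm{THR}\to1$.

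If $c=0$, then $\theta_n\to\infty$. Measure inputs and capacity in units of $1/\theta_n$. The tilted density is then proportional to $e^{-x}$ on $[0,\theta_n]$, the tilt parameter is 1, and the capacity is $\Theta(n)$. The hypotheses of Lemma 1 hold, and the limiting moment pairs are those for $\theta=\infty$. The preceding argument applies unchanged and proves part 4. From now on, $c>0$.

Let $\zeta$ be finite. Then $H(0)\to\Pr(|D^\circ|\le2\zeta-T^\circ)$, where $T^\circ$ is centered normal with variance $\sigma^2$. Given $T^\circ$, the variable $D^\circ$ is normal with mean $d+T^\circ\,\mathbb Er/\sigma^2$ and variance $v$. The limit is zero if $d$ is infinite. A normal law gives a symmetric interval the most mass when it is centered and its variance is least. Proposition 1 with $\theta=0$ shows that $v\ge\sigma^2$, with equality only under (S). So an optimal algorithm again has $d=0$ and satisfies (S).

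**Step 2: advantages and interactions.** Fix an optimal algorithm. Under (S), $\Sigma\to(\sigma^2/2)\,\mathrm{Id}$. Under (T), exchange the bins if necessary so that $\mathbb Er=R$. Then
$$\Sigma_{11}-\Sigma_{00}\to R,\qquad \Sigma_{00}+\Sigma_{11}+2\Sigma_{01}\to\sigma^2.$$
Put $\lambda=0$ under (S) and $\lambda=R$ under (T).

Consider any neighbor with at most two players omitted, and split $H=H^\flat+H^\sharp$ as in Lemma 1. On $[0,2]^2$,
$$\nabla^2H^\flat=-\gamma_1(Q+o(1)),\qquad Q_{00}-Q_{11}=\lambda,\qquad Q_{00}+Q_{11}-2Q_{01}=\sigma^2. \tag{11}$$
Here $Q$ is a constant symmetric matrix and $\gamma_1=\Omega(n^{-2})$. Neither depends on the neighbor or the omitted players. To see this, consider the two cases.

- If $\zeta=-\infty$, the Hessian is $\theta^{-2}n^{-2}(-\phi_\Sigma(0)\Sigma^{-1}+o(1))$. We take $Q$ to be the adjugate of the limit of $\Sigma$.
- If $\zeta$ is finite, $n$ times the Hessian tends to the Hessian of $\Psi(u_0)\Psi(u_1)$ at $(\zeta,\zeta)$, where $\Psi$ is a normal distribution function. Its diagonal entries agree, and $(\Psi')^2-\Psi\Psi''>0$. A positive rescaling gives (11).

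Let $\hat h_i$ and $\hat J_{ij}$ be defined like $h_i$ and $J_{ij}$, with $H$ in place of $G$. By (9),
$$h_i(x)=M^{n-1}e^{\theta(2\delta-x)}\hat h_i(x),\qquad J_{ij}(x,y)=M^{n-2}e^{\theta(2\delta-x-y)}\hat J_{ij}(x,y).$$
Lemma 1(b), (8) and (11) give real numbers $g_i$ such that, for the optimal algorithm,
$$\hat h_i'(x)=\gamma_1(g_i+\lambda x+o(1))\ \text{ a.e.},\qquad \hat h_i(x)=\gamma_1x\,(g_i+\lambda x/2+o(1)). \tag{12}$$
For every neighbor they also give
$$\hat J_{ij}(x,y)=\gamma_1\big((\sigma^2+o(1))xy+O(\varepsilon\min(x,y))\big). \tag{13}$$
By Lemma 1(c), the last term can be dropped for nearly fixed neighbors.

**Step 3: case (S).** The advantage of a non-fixed player is nonnegative somewhere on $(0,1]$ and nonpositive somewhere on $(0,1]$. Since $\lambda=0$, (12) forces $g_i=o(1)$. Lemma 3 applies with $\gamma=M^ne^{2\theta\delta}\gamma_1$, and gives $\mathrm{OPT}=\mathrm{SPLIT}$.

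**Step 4: case (T).** Equation (7) becomes
$$\hat h_i(x)-\hat h_j(x)=\int_0^1\hat J_{ij}(x,y)\,(a_i-a_j)(y)f(y)\,dy. \tag{14}$$
Put $\tau_i=-2g_i/R$. By (12), the rule $a_i$ agrees with $\mathbf 1_{x>\tau_i}$ outside an interval of length $o(1)$. Hence $p_i=P(\tau_i)+o(1)$, where $P(\tau)=\mathbb E[X\operatorname{sign}(X-\tau)]$ has Lipschitz constant $2\kappa$. Taking $x=1$ in (14) yields
$$R\,|\tau_i-\tau_j|=\sigma^2|p_i-p_j|+o(1)\le2\kappa\sigma^2|\tau_i-\tau_j|+o(1).$$
Proposition 1 gives $2\kappa\sigma^2<R$, so all the $\tau_i$ agree up to $o(1)$. The average of the $p_i$ tends to zero, so $\tau_i\to t_0$ uniformly in $i$.

By (12), $\hat h_i$ is negative to the left of a shrinking interval around $t_0$, and positive to its right. Inside that interval its derivative is $\gamma_1(Rt_0/2+o(1))>0$. Thus $a_i$ is exactly a threshold rule. Its threshold $t_i$ is the zero of $\hat h_i$ in that interval.

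Suppose $t_i<t_j$. Put $x=t_j$ in (14), use (13), and divide by $\gamma_1(t_j-t_i)$. This gives
$$Rt_0/2+o(1)=\sigma^2t_0^2f(t_0)+o(1),$$
which contradicts $R>2\kappa\sigma^2$. So all thresholds coincide for large $n$.

This proves Theorem 3 when $\zeta<\infty$.

### 5.4 Large Capacities

Let $\zeta=\infty$, so that $c\ge1/4$. We verify the hypotheses of Lemma 3.

Put $\Lambda(\eta)=\log\int_0^1e^{\eta x}dx$, and choose $\theta>0$ with $\Lambda'(\theta)=2\delta/n$. Then $\theta=O(1)$ and $\theta\sqrt n\to\infty$. Put
$$I=\theta\delta-\frac n2\Lambda(\theta)=\Theta(n\theta^2),\qquad \ell(\eta)=\frac2n(\eta\delta-I).$$
The line $\ell$ is tangent to $\Lambda$ at $\theta$. Chernoff's bound for the split shows that an optimal algorithm satisfies
$$\Pr(S_b>\delta)=O(e^{-I})\qquad(b=0,1). \tag{15}$$
Let $K_b(\eta)=\log\mathbb Ee^{\eta S_b}$ for this algorithm. The main task is to show that both bins reach capacity under nearly the same tilt.

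We use the functions
$$\chi(\eta)=\Lambda(\eta)-\frac\eta2=\sum_{k\ge1}\log\Big(1+\frac{\eta^2}{4\pi^2k^2}\Big),\qquad \omega(\eta)=\frac{\eta}{2\Lambda(\eta)}.$$
The function $\omega$ decreases from 1 to $1/2$. The series gives $\chi(\eta)\le\eta^2/24$, and $\chi(t\eta)\ge t^2\chi(\eta)$ for $0\le t\le1$.

**Step 1: an inequality for one player.** Let $\theta_0\ge\theta_1>0$, and abbreviate $\Lambda_b=\Lambda(\theta_b)$ and $\omega_b=\omega(\theta_b)$. Let $k_b$ be one player's contribution to $K_b(\theta_b)$. We claim that, for some $t\in[0,1]$,
$$\frac{k_0}{\Lambda_0}+\frac{k_1}{\Lambda_1}\ge1+t^2(1-t)E,\qquad\text{where }E=\omega_0-\omega_1e^{-\Lambda_1}. \tag{16}$$

The ratio $(e^{\theta_0x}-1)/(e^{\theta_1x}-1)$ is nondecreasing in $x$. So among rules with a given $k_1$, the value $k_0$ is least for a rule $\mathbf 1_{(t,1]}$. For that rule, concavity of the logarithm gives
$$k_0\ge t\Lambda(t\theta_0)\ge t^2\theta_0/2+t^3\chi(\theta_0).$$
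Equivalently, $k_0/\Lambda_0\ge t^3+\omega_0t^2(1-t)$. On the other hand,
$$1-\frac{k_1}{\Lambda_1}=-\frac1{\Lambda_1}\log\Big(1-e^{-\Lambda_1}\int_0^t(e^{\theta_1x}-1)\,dx\Big).$$
This is a power series in $t$ with nonnegative coefficients summing to 1. Its leading term is $\omega_1e^{-\Lambda_1}t^2$. It is therefore at most $t^3+\omega_1e^{-\Lambda_1}t^2(1-t)$, and (16) follows.

**Step 2: the two tilts agree.** Neither load vanishes identically, since otherwise the other would violate (15). Tilting $S_b$ by $\eta$ has relative entropy $\eta K_b'(\eta)-K_b(\eta)$. This increases from 0 to $\infty$, because $S_b$ has no atom at the top of its support. Choose $\theta_b$ at which it equals $I-\sqrt I$. Since $K_b''\le n/4$, we have $\theta_b=\Omega(\theta)$.

Put $e_b=(K_b'(\theta_b)-\delta)/n$. We claim that $e_b\le I^{1/4}/\sqrt n$, which is $o(\theta)$. Otherwise, Chebyshev's inequality gives the event $\{S_b>\delta\}$ tilted probability at least $1-1/(4\sqrt I)$. The relative entropy is at least this probability times $-\log\Pr(S_b>\delta)$, minus $\log2$. By (15) it would be at least $I-\sqrt I/4-O(1)$, a contradiction.

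Label the bins so that $\theta_0\ge\theta_1$. By the choice of $\theta_b$,
$$K_b(\theta_b)=\frac n2\ell(\theta_b)+n\theta_be_b+\sqrt I.$$
Define
$$\Delta=1-\frac{\ell(\theta_0)}{2\Lambda_0}-\frac{\ell(\theta_1)}{2\Lambda_1}\ge0.$$
Averaging (16) over the players gives, for some $\tau\in[0,4/27]$,
$$\Delta+\tau E\le2\omega_0e_0+2\omega_1e_1+o(\theta)\le o(\theta). \tag{17}$$

We next show that $E\ge0$ for large $n$. Let $\theta'$ be the average of $\theta_0$ and $\theta_1$ with weights proportional to $1/\Lambda_0$ and $1/\Lambda_1$. Since $\omega_0\le\omega_1$, we have $\theta'\le2\theta_1$. Using $\ell(\theta')\le\Lambda(\theta')$,
$$\Delta\ge1-\frac{\omega_0+\omega_1}{2\omega(\theta')}\ge1-\frac{\omega_0+\omega_1}{2\omega(2\theta_1)}.$$
The bounds on $\chi$ give
$$1-\frac{\omega(2\theta_1)}{\omega_1}=\frac{\chi(2\theta_1)-2\chi(\theta_1)}{\Lambda(2\theta_1)}\le\frac{\chi(2\theta_1)}{2\Lambda(2\theta_1)}\le\min\Big\{\frac{\theta_1}{12},\frac14\Big\}\le\frac{1-e^{-\theta_1/2}}3.$$
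The last inequality holds at $\theta_1=3$, and follows elsewhere by concavity and monotonicity.

Put $B=\omega_1(1-e^{-\Lambda_1})=\Omega(\theta)$. Then $\omega_1-\omega(2\theta_1)\le B/3$ and $E=\omega_0-\omega_1+B$. If $E<0$, it follows that $\Delta\ge(B/3-E)/2$. Hence $\Delta+\tau E\ge B/6$, contradicting (17).

So $E\ge0$, and (17) gives $\Delta=o(\theta)$ and $|e_b|=o(\theta)$. Now $\Lambda$ is convex with $\Lambda''=\Theta(1)$ on $[0,2\theta]$, and $\Lambda(\eta)\le\eta$. Therefore $1-\ell(\eta)/\Lambda(\eta)=\Omega(\theta)$ whenever $|\eta/\theta-1|$ is bounded away from zero. Hence $\theta_b=\theta+o(\theta)$.

In particular, $K_b'(\theta_b)=\Theta(n)$ at a bounded tilt. So both loads have mean $\Omega(n)$ under every bounded tilt. Lemma 1 gives $K_b''=\Omega(n)$ on bounded intervals. After moving $\theta_b$ by $o(\theta)$, we may assume that
$$K_b'(\theta_b)=\delta,\qquad \theta_b=\theta+o(\theta)\qquad(b=0,1).$$

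**Step 3: advantages and interactions.** Take a neighbor with at most two players omitted, and apply the tilt $(\theta_0,0)$. The tilted mean of $S_0$ is $\delta+O(1)$. The tilted mean of $S_1$ is at most its untilted mean, which is at most $\delta+O(1)$. We can write
$$G(z)=\Pr(S_1\le\delta-z_1)-A_0e^{\theta_0z_0}H(z).$$
Here $A_0=\Theta(e^{K_0(\theta_0)-\theta_0\delta})$, and $H$ is the tilted expectation of $\psi_0(\delta-z_0-S_0)\,\psi_1(\delta-z_1-S_1)$, with $\psi_0(u)=e^{\theta_0u}\mathbf 1_{u<0}$ and $\psi_1(u)=\mathbf 1_{u\ge0}$. The smooth part of $H$ is
$$H^\flat(z)=\int_0^\infty e^{-\theta_0u}\,\partial_0F^\flat(\delta-z_0+u,\ \delta-z_1)\,du.$$
Since $1/\theta=o(\sqrt n)$, Lemma 1(a) gives, on $[0,2]^2$,
$$H^\flat=\Theta\Big(\frac1{\theta\sqrt n}\Big),\qquad \nabla H^\flat=O\Big(\frac1{\theta n}\Big),\qquad \nabla^2H^\flat=O\Big(\frac1{\theta n^{3/2}}\Big).$$
Put $L_0(z)=A_0e^{\theta_0z_0}H^\flat(z)$ and $\gamma_0=e^{K_0(\theta_0)-\theta_0\delta}\,\theta/\sqrt n$. Then
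$$\partial_0^2L_0=\Theta(\gamma_0),\qquad \partial_0\partial_1L_0=o(\gamma_0),\qquad \partial_0^2L_0=(\theta+o(\theta))\,\partial_0L_0. \tag{18}$$
Define $L_1$ and $\gamma_1$ symmetrically, using the tilt $(0,\theta_1)$, and put $\gamma=\gamma_0+\gamma_1$.

In a difference of $G$ that includes a factor $\Delta^b$, we may replace $G$ by $-L_b$, up to the rough part controlled by Lemma 1(b) and (c). In (8), the two unmixed terms thus contribute $\Theta(\gamma xy)$ with positive sign, and the mixed terms contribute $o(\gamma xy)$. The rough parts contribute $O(\gamma\varepsilon\min(x,y))$ in general, and $O(\gamma\varepsilon xy)$ for nearly fixed neighbors. This is hypothesis 1 of Lemma 3.

Finally, omit only player $i$ from the optimal algorithm. Then
$$h_i(x)=[L_0(x,0)-L_0(0,0)]-[L_1(0,x)-L_1(0,0)]+O(\gamma\varepsilon x).$$
Integrate the last relation in (18), and note that $\partial_bL_b=\Theta(\gamma_b/\theta)$. This gives a real number $g_i$ with
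$$h_i(x)=g_i\,\frac{e^{\theta x}-1}{\theta}+o(\gamma x).$$
For a non-fixed player, $h_i$ takes both a nonnegative and a nonpositive value on $(0,1]$, so $g_i=o(\gamma)$. This is hypothesis 2.

Lemma 3 now gives $\mathrm{OPT}=\mathrm{SPLIT}$ for all large $n$, and the proof of Theorem 3 is complete. ∎
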